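\documentclass[12pt,letterpaper]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem*{asmB}{Assumption B}

\begin{document}

\title{SPONTANEOUS COUPLING\\ AND THE INTERMEDIATE VALUE THEOREM}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
Banchio and Mantegazza show that two identical learning algorithms in a Prisoner's Dilemma can remain indifferent between cooperation and defection, for an open set of learning rates. Their proof uses a homotopy in the plane, a second construction with unequal time shares, and a perturbation of the rates. We give a short proof that needs only the intermediate value theorem. It provides an explicit open set: coupling occurs whenever the action currently ranked second is learned slowly enough, relative to the action ranked first. The same calculation describes exactly which learning rates produce coupling, and recovers the exploration threshold for Q-learning.

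\vspace{0.1in}
\noindent\textbf{Keywords:} Algorithmic Collusion, Reinforcement Learning, Filippov Systems\\
\noindent\textbf{JEL Classification Codes:} C62, C73, D83, L40
\end{abstract}

\newpage
\section{Introduction}

Firms that hand their decisions to learning algorithms may end up cooperating, even when the algorithms have no memory with which to punish a deviation. \citet{BM}, henceforth BM, explain this by a mechanism they name \emph{spontaneous coupling}. Two algorithms switch between cooperation and defection together, so each evaluates an action mostly against an opponent who is playing that same action. In continuous time the switching appears as a rest point at which the two actions have equal estimated values.

The general form of this finding is BM's Theorem 2. It states that, in every Prisoner's Dilemma and for every greedy separable reinforcer, such a rest point exists for an open set of learning rates. Their proof first imposes symmetric rates and equal time shares, and finds a rest point by contracting a loop in the plane. It then repeats the construction for unequal time shares, uses a further lemma to study whether trajectories are drawn to the boundary, and finally perturbs the rates.

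In this paper we replace all of these steps with one application of the intermediate value theorem. The time share can be eliminated at the outset, which leaves one equation in one unknown. We work with all four learning rates at once, so no perturbation is needed, and a single inequality shows that the boundary is attracting at the rest point. The proof is the first one in Appendix~\ref{app:proofs} and uses no result of BM.

The argument also gives more than the original statement. The open set contains every profile of rates under which the lower-ranked action is learned sufficiently slowly, whether or not the profile is close to symmetric. Moreover, the existence of a rest point depends on the four rates only through their cross-ratio.

\subsection{Intuition}

Suppose that both estimates stand at a level which mutual cooperation would push up and mutual defection would push down. While the agents cooperate, both estimates rise, since the payoff from defecting on a cooperator is higher still. While they defect, both estimates fall. The two movements cancel, for a suitable division of time, exactly when they are parallel.

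Two vectors in the plane are parallel when one scalar equation holds. Here the equation sets a ratio of payoff surprises equal to a ratio of learning rates. The first ratio is positive at the levels just described, and it falls to zero as the estimates approach the value of mutual cooperation. It therefore takes every small positive value. The second ratio is small when the lower-ranked action is learned slowly.

Section~\ref{sec:model} sets up the model. Section~\ref{sec:PD} illustrates the equation with Q-learning, and Section~\ref{sec:general} states the general results.

\subsection{Literature Review}

Much of the evidence on algorithmic collusion comes from simulations, such as those of \citet{Calvano} and \citet{Asker}. The closest work to ours is BM. The model, the existence theorem and the Q-learning formulas of Section~\ref{sec:PD} are theirs, as is the insight that unequal learning rates are responsible for coupling. We know of no other proof of their theorem. \citet{Conjeaud} studies coupling numerically when the two agents explore at different rates. \citet{Dolgopolov} and \citet{XuZhao} keep the step size fixed and let exploration vanish, and find that $\varepsilon$-greedy learners defect in the long run. Their limit differs from BM's, and our results concern only the latter.

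Our method comes from the theory of discontinuous differential equations (\citet{Filippov}). It is standard that a rest point on a switching line is a point where the two adjacent fields have opposite directions; see \citet{KRG}. Our contribution is to apply this description to reinforcers, where it separates the learning rates from the payoffs and reduces BM's theorem to a sign change.

\section{Model}\label{sec:model}

We use the setting of BM's Section 4.1. Alice and Bob repeatedly choose between $C$ and $D$. The payoffs $R=r(C,C)$, $S=r(C,D)$, $T=r(D,C)$ and $P=r(D,D)$ satisfy
\[
S<P<R<T.
\]

\subsection{Reinforcers in Continuous Time}

Each agent holds estimates $\theta=(\theta_C,\theta_D)$, with entries in an interval $I\subseteq\mathbb{R}$, and plays the action with the larger estimate. The agents use the same algorithm and start from the same estimates (BM's Assumption S), so one vector $\theta$ describes both. They cooperate on $\omega_{C,C}=\{\theta_C>\theta_D\}$ and defect on $\omega_{D,D}=\{\theta_C<\theta_D\}$. A \emph{separable reinforcer} follows the law of motion
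\begin{equation}\label{eq:motion}
\dot\theta_j=\alpha_j(\omega_{k,k})\big[U(\theta_j,r(j,k))+V(\theta)\big]
\qquad\text{on }\omega_{k,k},\quad j,k\in\{C,D\}.
\end{equation}
As in BM's proof, $U$ and $V$ are continuous and $U$ is strictly increasing in the payoff. BM also impose Lipschitz conditions and monotonicity in $\theta$, which we do not need. We abbreviate the four positive learning rates by
\[
a=\alpha_C(\omega_{C,C}),\quad b=\alpha_D(\omega_{C,C}),\quad
c=\alpha_C(\omega_{D,D}),\quad d=\alpha_D(\omega_{D,D}).
\]
Thus $a$ and $d$ apply to the action ranked first, and $b$ and $c$ to the action ranked second.

The two regions meet along the points $(q,q)$. There we define the \emph{surprise} from payoff $r$ as
\[
h_r(q)=U(q,r)+V(q,q).
\]
The surprises are continuous in $q$ and satisfy $h_S<h_P<h_R<h_T$. The limits of \eqref{eq:motion} from the two sides of the boundary are
\[
F_C=(a\,h_R,\;b\,h_T),\qquad F_D=(c\,h_S,\;d\,h_P).
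\]

\begin{definition}
The point $(q,q)$ is a \emph{pseudo-steady-state} if $\tau F_C+(1-\tau)F_D=0$ at $q$ for some $\tau\in[0,1]$. It is \emph{sliding} if, in addition, both fields point strictly toward the boundary:
\begin{equation}\label{eq:sliding}
a\,h_R<b\,h_T\qquad\text{and}\qquad d\,h_P<c\,h_S.
\end{equation}
\end{definition}

The first condition says that the constant path is a solution in Filippov's sense. The weight $\tau$ is the share of time spent cooperating.

\subsection{The Value of Mutual Cooperation}

The existence theorem requires that mutual cooperation have a value which the estimates can reach.

\begin{asmB}
The function $h_R$ takes both a positive and a nonpositive value on $I$.
\end{asmB}

BM do not list this hypothesis, but their proof uses a stronger one. After setting $V$ aside as a translation, it selects a zero of $U(\cdot,R)$ and a zero of $U(\cdot,S)$. With $V$ kept in the equations these are zeros of $h_R$ and $h_S$, and $h_R$ is positive at any zero of $h_S$. Assumption B holds automatically when the dynamics keep the estimates in a square $[m,M]^2$ with $m<M$.\footnote{At $(M,z)$ with $z<M$, staying in the square requires $U(M,R)+V(M,z)\le 0$. At $(m,z)$ with $z>m$, it requires $U(m,S)+V(m,z)\ge0$. Taking limits in $z$ gives $h_R(M)\le 0\le h_S(m)<h_R(m)$.} It also holds for Q-learning, where $I=\mathbb{R}$, $U(q,r)=r-q$, $V(\theta)=\gamma\max_j\theta_j$ with $\gamma\in[0,1)$, and so $h_r(q)=r-(1-\gamma)q$.

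Some such hypothesis is unavoidable.

\begin{example}\label{ex:none}
Let $U(q,r)=r-q$, $V(\theta)=(\theta_C+\theta_D)/2$ and $S>0$. These functions meet the conditions of BM's Definition 5. Since $h_r\equiv r$, both fields have positive entries along the whole boundary. No choice of positive rates gives a pseudo-steady-state.
\end{example}

Corollary~\ref{cor:open} below drops Assumption B and identifies every case in which the conclusion of BM's theorem holds.

\section{Q-learning in the Prisoner's Dilemma}\label{sec:PD}

BM's leading example has payoffs $r(C,C)=2g$, $r(C,D)=g$, $r(D,C)=2+g$ and $r(D,D)=2$, where $1<g<2$. The agents use $\varepsilon$-greedy Q-learning with $\varepsilon\in(0,1)$ and step size $\alpha$. Writing $e=\varepsilon/2$, the dynamics are \eqref{eq:motion} with $a=d=\alpha(1-e)$ and $b=c=\alpha e$, and with each payoff replaced by its expectation against an exploring opponent:
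\begin{equation}\label{eq:centered}
(S,P,R,T)=(1+g-v,\;1+g-u,\;1+g+u,\;1+g+v),
\end{equation}
where $u=g-1-eg$ and $v=1-eg$.

In the variable $w=(1-\gamma)q-(1+g)$, the fields $F_C$ and $F_D$ are parallel when
\begin{equation}\label{eq:quadratic}
(1-e)^2(u^2-w^2)=e^2(v^2-w^2).
\end{equation}
Solving for $w^2$ gives the threshold and the rest point in BM's Proposition 1, without computing the motion along the boundary.

\begin{proposition}\label{prop:Q}
A sliding pseudo-steady-state exists if and only if $\varepsilon<1-\sqrt{(2-g)/g}$. It is then unique, it has $\tau>1/2$, and it lies at
\[
q=\frac{1+g+\sqrt{\Delta}}{1-\gamma},\qquad
\Delta=(g-1)\Big(g-1-\varepsilon g+\frac{\varepsilon^2g}{2}\Big).
\]
\end{proposition}

BM's proposition also describes regions of attraction, which we do not address.

\section{General Reinforcers}\label{sec:general}

For a general reinforcer the analogue of \eqref{eq:quadratic} has no closed-form solution. A sign change is enough to show that a solution exists.

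\subsection{Existence of Coupling}

The following statement contains BM's Theorem 2.

\begin{theorem}\label{thm:main}
Fix any Prisoner's Dilemma and any separable reinforcer satisfying Assumption B. There is an $\eta>0$ such that a sliding pseudo-steady-state exists for all learning rates in the nonempty open set
\[
A=\big\{(a,b,c,d)\in(0,\infty)^4:\ b/a<\eta,\ \ c/d<\eta\big\}.
\]
\end{theorem}

The set $A$ is a cone, so its intersection with $(0,1)^4$ is also nonempty and open. It includes the symmetric rates $(\alpha,1-\alpha,1-\alpha,\alpha)$ of BM's construction for all $\alpha$ close to one.

The proof rests on the two ratios
\begin{equation}\label{eq:xy}
x=\frac{h_R}{h_T},\qquad y=\frac{h_P}{h_S}.
\end{equation}
The fields are parallel when $xy=(b/a)(c/d)$. Near a zero of $h_R$, the ratio $x$ tends to zero while $y$ stays bounded away from zero. The first fact yields a solution, and the second makes it sliding.

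\subsection{Which Learning Rates Produce Coupling}

The same ratios describe every pseudo-steady-state. Let $J=\{q\in I: h_P(q)<0<h_R(q)\}$. On $J$, both $x$ and $y$ take values in $(0,1)$. The results of this subsection do not use Assumption B.

\begin{proposition}\label{prop:exact}
The point $(q,q)$ is a pseudo-steady-state if and only if
\begin{equation}\label{eq:cross}
q\in J\qquad\text{and}\qquad x(q)\,y(q)=\frac{bc}{ad}.
\end{equation}
In that case it is sliding if and only if $y(q)>c/d$.
\end{proposition}

The left side of the equation depends on the game and the update rule, and the right side only on the rates. Since $xy<1$, coupling is impossible when $bc\ge ad$. This covers uniform learning rates, in agreement with BM's Theorem 3. It also covers any algorithm whose ratio $\alpha_D/\alpha_C$ is the same in both regions.

\begin{corollary}\label{cor:open}
Pseudo-steady-states exist for a nonempty open set of rates if and only if $xy$ is nonconstant on some interval contained in $J$. In that case sliding ones exist for a nonempty open set of rates as well.
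\end{corollary}

\section{Conclusion}

Spontaneous coupling in the symmetric Prisoner's Dilemma comes down to matching a ratio of surprises with a ratio of learning rates. The first ratio vanishes at the value of mutual cooperation, and this is why slow learning about the lower-ranked action always suffices. Like BM's theorem, ours asserts the existence of a rest point of the symmetric continuous-time system. It makes no claim about convergence to that point, about asymmetric initial conditions, or about the discrete process.

\newpage
\appendix
\section{Proofs}\label{app:proofs}

\paragraph{Proof of Theorem \ref{thm:main}.}
Take a point $p$ with $h_R(p)>0$, and let $q_1$ be a zero of $h_R$ nearest to $p$; it exists by Assumption B and continuity. Since $h_P(q_1)<h_R(q_1)=0$, we can choose $q_0$ strictly between $p$ and $q_1$ so that $h_P<0$ on the closed segment $K$ joining $q_0$ and $q_1$. Then
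\[
h_S<h_P<0\le h_R<h_T\qquad\text{on }K.
\]
The ratios $x=h_R/h_T$ and $y=h_P/h_S$ are therefore continuous on $K$, with $y>0$ and $x(q_0)>0=x(q_1)$. Set
\[
\eta=\min\Big\{x(q_0),\ \min_K y\Big\}>0.
\]

Let $b/a<\eta$ and $c/d<\eta$. The product $xy$ is at least $\eta^2$ at $q_0$ and is zero at $q_1$. By the intermediate value theorem, there is a $q\in K$ at which
\[
xy=\frac ba\cdot\frac cd,\qquad\text{that is,}\qquad (a\,h_R)(d\,h_P)=(b\,h_T)(c\,h_S).
\]
So $F_C$ and $F_D$ are parallel at $q$. The entries of $F_C$ are positive there, because $x>0$, and those of $F_D$ are negative. Hence a convex combination of the two vanishes.

Finally, $y\ge\eta>c/d$, which forces $x<b/a$. Multiplying these inequalities by $d\,h_S<0$ and $a\,h_T>0$, respectively, gives \eqref{eq:sliding}. \qed

\paragraph{Proof of Proposition \ref{prop:exact}.}
A pseudo-steady-state satisfies
\begin{equation}\label{eq:balance}
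\tau a\,h_R+(1-\tau)c\,h_S=0,\qquad \tau b\,h_T+(1-\tau)d\,h_P=0.
\end{equation}
We cannot have $\tau=1$, since $h_R\ne h_T$, or $\tau=0$, since $h_S\ne h_P$. As $h_S<h_R$, the first equation gives $h_R>0$. As $h_P<h_T$, the second gives $h_P<0$. Thus $q\in J$. On $J$ the entries of $F_C$ are positive and those of $F_D$ are negative. A convex combination therefore vanishes exactly when the two are parallel, which is \eqref{eq:cross}. The inequalities \eqref{eq:sliding} read $x<b/a$ and $y>c/d$, and under \eqref{eq:cross} each implies the other.

This argument uses only that $P$ and $R$ both lie strictly between $S$ and $T$. If $R\le P$, then $J$ is empty. \qed

\paragraph{Proof of Corollary \ref{cor:open}.}
Suppose $xy$ is nonconstant on a compact interval $K\subseteq J$. Its image then contains a nonempty open interval $L\subset(0,1)$. The conditions $bc/(ad)\in L$ and $c/d<\min_K y$ define an open set of rates. This set is nonempty, because we can choose $c/d$ first and $b/a$ afterwards. By Proposition~\ref{prop:exact}, each of its elements has a sliding pseudo-steady-state.

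Otherwise $xy$ is constant on each component of $J$. Since $J$ is relatively open in $I$, it has countably many components, and $xy$ takes countably many values. But $bc/(ad)$ takes uncountably many values on any nonempty open set of rates, so \eqref{eq:cross} cannot be solvable throughout such a set. \qed

\paragraph{Proof of Proposition \ref{prop:Q}.}
We have $v-u=2-g>0$ and $v+u=g(1-\varepsilon)>0$. By \eqref{eq:centered}, $P$ and $R$ lie strictly between $S$ and $T$, so Proposition~\ref{prop:exact} applies. The set $J$ is $\{|w|<u\}$, and on it
\[
x=\frac{u-w}{v-w},\qquad y=\frac{u+w}{v+w}.
\]
Equation \eqref{eq:cross} is thus \eqref{eq:quadratic}, or $(1-2e)w^2=(1-e)^2u^2-e^2v^2$. The factors of the right side are
\[
(1-e)u+ev=(1-2e)(g-1),\qquad (1-e)u-ev=g-1-\varepsilon g+\frac{\varepsilon^2g}{2},
\]
so the equation is $w^2=\Delta$. At a solution $c/d=\sqrt{xy}$. Sliding is therefore equivalent to $y>x$, and hence to $w>0$.

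It follows that a sliding pseudo-steady-state requires $\Delta>0$ and $w=\sqrt\Delta$. Conversely, if $\Delta>0$, then $(1-e)u>ev>0$ and $(1-2e)(u^2-\Delta)=e^2(v^2-u^2)>0$. So $\sqrt\Delta<u$, and this root lies in $J$. Since $2\Delta=(g-1)\big[g(1-\varepsilon)^2-(2-g)\big]$, the condition $\Delta>0$ is the stated bound on $\varepsilon$.

Finally, \eqref{eq:balance} and $ab=cd$ give
\[
\Big(\frac{\tau}{1-\tau}\Big)^2=\frac{h_S\,h_P}{h_R\,h_T}=\frac{(v+w)(u+w)}{(v-w)(u-w)},
\]
which exceeds one exactly when $w>0$.\footnote{The equivalence between sliding and $\tau>1/2$ holds for Q-learning whenever $a=d$, $b=c$ and $T-R=P-S$. The last step of BM's proof of their Theorem 2 looks for sliding at $\tau$ close to zero; in these games such rest points lie on the repelling part of the boundary. The statement of their theorem is unaffected, as Theorem~\ref{thm:main} shows.} \qed

\end{document}
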